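# Asymptotic normality of the generalized symmetric FastICA estimator when the number of sources is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $d$ of sources, Wei proved that the generalized symmetric FastICA estimator is asymptotically normal as the sample size $N$ grows, and computed its covariance. We obtain the limiting distribution when $d/N\to\kappa$, for every $\kappa$ below a positive constant. The nonlinearities have bounded derivatives, the sources are possibly asymmetric Lipschitz images of Gaussian variables, and both are of finitely many types. The data are centered and whitened empirically. We first show that the algorithm has a unique fixed point near the true demixing matrix, and converges to it geometrically from a nearby start. We then prove that the off-diagonal entries of the gain matrix are asymptotically normal at the rate $N^{-1/2}$. The classical variance remains correct whenever $d=o(N)$. For $\kappa>0$ it is replaced by a variance determined by a finite system of equations, which is explicit for identically distributed sources. An example shows that the classical formula can fail for all small $\kappa>0$.

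## I. Introduction

Independent Component Analysis (ICA) seeks to recover independent signals from linear mixtures of them. FastICA [1] is a standard algorithm for this task. Its symmetric version updates all demixing vectors in parallel and then orthonormalizes them. Its generalized symmetric version [2] allows each vector to have its own nonlinearity.

The accuracy of these algorithms is well understood when $d$ is fixed [3]–[6]. In particular, Wei [5, Theorem 8] found the limiting distribution of the generalized symmetric estimator, including the effects of centering and whitening. That proof treats the demixing matrix as an M-estimator of fixed dimension. For growing $d$, Auddy and Yuan [7] obtained normal approximations for a kurtosis-based procedure with $N$ at least of order $d^2$. Section IV-E discusses the literature further.

This paper determines the limiting distribution when $N$ is only a large multiple of $d$. The estimated demixing vectors are then no longer consistent, so linearizing at the true parameter does not give the right variance. We show that the estimator behaves like the polar factor in a Gaussian matrix model, with parameters fixed by four equations for each type of source. To our knowledge, this is the first distributional result for FastICA in this regime.

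Section II describes the model and the algorithm. Section III constructs the fixed point. Section IV gives its limiting distribution, and Section V concludes. The proofs are in the appendices.

## II. Data model and algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_N$ for the sample average. The vectors $e_i$ form the canonical basis. For a square matrix, $\operatorname{diag}$ and $\operatorname{off}$ denote its diagonal and off-diagonal parts.

### A. Data model

We observe
$$x(t)=Hs(t)+x_0,\qquad t=1,\dots,N. \tag{1}$$
Here $H$ is any invertible $d\times d$ matrix and $x_0$ is a constant vector. The $s(t)$ are i.i.d., with independent components of mean zero and variance one.

Let $\bar s=\mathbb E_Ns$ and $\tilde s(t)=s(t)-\bar s$. Let $S$ and $\tilde S$ be the $d\times N$ matrices with columns $s(t)$ and $\tilde s(t)$. Thus $\tilde S=SJ$, where $J=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. Put $C=\tilde S\tilde S^{\mathsf T}/N$. The empirical covariance of the observations is $\hat C=HCH^{\mathsf T}$, and the standardized data are $\tilde x(t)=\hat C^{-1/2}H\tilde s(t)$.

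### B. The algorithm in terms of the gain matrix

Let $g$ apply the nonlinearity $g_i$ to every entry in row $i$ of its argument. The algorithm iterates
$$W^+=\mathbb E_N\big[\operatorname{diag}(g'(W\tilde x))W-g(W\tilde x)\tilde x^{\mathsf T}\big],\qquad W\leftarrow(W^+W^{+\mathsf T})^{-1/2}W^+ . \tag{2}$$
The *gain matrix* is $G=W\hat C^{-1/2}H$, so the estimate of $H^{-1}$ is $GH^{-1}$. The matrix $W$ is orthogonal if and only if $GCG^{\mathsf T}=I$. Substitution turns (2) into $G\leftarrow\Phi(C,K(G))$, where
$$\begin{aligned}K(G)&=\operatorname{diag}\big(\mathbb E_Ng'(G\tilde s)\big)GC-\mathbb E_N\big[g(G\tilde s)\tilde s^{\mathsf T}\big],\\ \Phi(C,K)&=(KC^{-1}K^{\mathsf T})^{-1/2}KC^{-1}.\end{aligned} \tag{3}$$
As in [5], a *fixed point* is a matrix that the update preserves up to the signs of its rows. We label the sources so that row $i$ extracts $s_i$. The target is then $G=I$.

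## III. The fixed point in growing dimension

### A. Assumptions

1. The pairs (law of $s_i$, nonlinearity $g_i$) belong to $q$ fixed *classes*. Class $a$ has $d_a$ members, and $d_a/d\to p_a>0$.
2. Each $g_a$ is odd and of class $C^3$, with $g_a',g_a'',g_a'''$ bounded.
3. A source $s_a$ of class $a$ has the law of $T_a(\xi)$, where $T_a$ is Lipschitz and $\xi$ is standard normal.
4. The numbers $\alpha_a=\mathbb E[g_a'(s_a)-g_a(s_a)s_a]$ are nonzero.

Assumption 1 is automatic for fixed $d$. Assumption 2 covers the "tanh" and "gauss" nonlinearities. Assumption 3 covers uniform laws, finite Gaussian mixtures, and generalized Gaussian laws of exponent at least 2.

Replacing $g_a$ by $-g_a$ changes the iterates only by row signs. We therefore assume $\alpha_a>0$. Put
$$\beta_a=\mathbb Eg_a(s_a)^2,\quad \gamma_a=\mathbb E[g_a(s_a)s_a],\quad \eta_a=\mathbb Eg_a(s_a),\quad v_a^0=(\beta_a-\gamma_a^2-\eta_a^2)^{1/2}. \tag{4}$$
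We have $v_a^0>0$. Otherwise $g_a$ would be affine on the support of $s_a$, which is an interval, and $\alpha_a$ would vanish.

A quantity indexed by a class is also indexed by the members of that class. For $u=(u_1,\dots,u_q)$, we write $[u]$ for the $d\times d$ diagonal matrix with entry $u_a$ in the rows of class $a$.

### B. Existence, uniqueness and convergence

Let
$$\mathcal U_r=\{G:\ GCG^{\mathsf T}=I,\ \text{every row of }G-I\text{ has norm at most }r\}.$$

**Theorem 1.** *There is $r_0>0$ such that every $r\in(0,r_0]$ admits constants $\kappa_1(r),c(r)>0$ with the following property. Let $N$ be large and $d\le\kappa_1(r)N$. Let $B_0$ be independent of the data, with $\|B_0H-I\|\le r/4$. Then, with probability at least $1-e^{-c(r)N}$:*

*(i) The algorithm has exactly one fixed point $\hat G$ in $\mathcal U_r$. It satisfies $\|\hat G-I\|\le r$ and $\|K(\hat G)-[\alpha]\|\le r$, and $K(\hat G)\hat G^{\mathsf T}$ is symmetric.*

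*(ii) If (2) starts at the orthogonal polar factor of $B_0\hat C^{1/2}$, its gain matrices satisfy $\|G_k-\hat G\|_F\le2^{-k}\|G_0-\hat G\|_F$.*

*Proof:* See Appendix A. ∎

From now on $\hat G$ is the fixed point in $\mathcal U_{r_0}$. If there is not exactly one, we set $\hat G=I$.

## IV. Asymptotic analysis

### A. Objective

Let $i\ne j$ belong to classes $a,b$. For fixed $d$, the asymptotic variance of $N^{1/2}\hat G_{ij}$ is [5, Corollary 10]
$$V^0_{ab}=\frac{(v_a^0)^2+(v_b^0)^2+\alpha_b^2}{(\alpha_a+\alpha_b)^2}. \tag{5}$$
We ask how far this formula extends, and what replaces it when $d/N\to\kappa>0$.

### B. Self-consistent equations

The answer couples a matrix model with a scalar model. Their parameter is $\theta=(\lambda_a,\vartheta_a,u_a,v_a)_{a\le q}$. It ranges over the closed cube $\Theta$ with center and half-width
$$\theta^0=\big(\mathbb Eg_a'(s_a),\ \eta_a,\ \alpha_a,\ v_a^0\big)_{a\le q},\qquad \tfrac14\min_a\min(\alpha_a,v_a^0).$$

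*Matrix model.* Let $S^\circ,\Xi$ be independent $d\times N$ standard Gaussian matrices. Put
$$C^\circ=\frac{S^\circ S^{\circ\mathsf T}}N,\quad K^\circ=\frac{([u]S^\circ+[v]\Xi)S^{\circ\mathsf T}}N,\quad G^\circ=\Phi(C^\circ,K^\circ),\quad Y^\circ=G^\circ S^\circ. \tag{6}$$
For $i\neq j$ in classes $a,b$, define the following functions of $(u,v)$:
$$\begin{aligned}\mu_a&=\lim\mathbb E[Y^\circ_{it}S^\circ_{it}],&\nu_a&=\lim\mathbb E[Y^\circ_{it}\Xi_{it}],\\ D_a&=\lim\mathbb EG^\circ_{ii},&V_{ab}&=\lim N\,\mathbb E(G^\circ_{ij})^2.\end{aligned} \tag{7}$$
Put also
$$\chi_a=\nu_a/v_a,\qquad m_a=\mu_a-\chi_au_a,\qquad \sigma_a=(1-\mu_a^2-\nu_a^2)^{1/2}.$$

*Scalar model.* Let $\ell_a(y)=\lambda_ay+\vartheta_a-g_a(y)$. With $z$ standard normal and independent of $s_a$, define $y_a$ by
$$y_a=m_as_a+\sigma_az+\chi_a\ell_a(y_a). \tag{8}$$
The equations for $\theta$ are, for each $a$,
$$\begin{aligned}\mathbb E\,\ell_a(y_a)&=0,&\mathbb E\frac{\ell_a'(y_a)}{1-\chi_a\ell_a'(y_a)}&=0,\\ \mathbb E[s_a\ell_a(y_a)]&=u_a,&\mathbb E\,\ell_a(y_a)^2&=u_a^2+v_a^2.\end{aligned} \tag{9}$$

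**Lemma 2.** *Let $\kappa>0$ be sufficiently small. For every $\theta\in\Theta$, the limits (7) exist and (8) has a unique solution. The system (9) has exactly one solution in $\Theta$. At that solution, $\theta-\theta^0$, $m_a-1$, $\chi_a$ and $\sigma_a$ are $O(\sqrt\kappa)$.*

*Proof:* See Appendix C. ∎

### C. Main result

**Theorem 3.** *Under Assumptions 1–4 there is $\kappa_0>0$ such that the following holds whenever $N\to\infty$ and $d/N\to\kappa\in[0,\kappa_0]$. Fix $k$, and let $i,j_1,\dots,j_k$ be distinct indices of fixed classes $a,b_1,\dots,b_k$. Then*
$$N^{1/2}\big(\hat G_{ij_1},\dots,\hat G_{ij_k}\big)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\operatorname{diag}(V_{ab_1},\dots,V_{ab_k})\big), \tag{10}$$
*where the variances are as follows.*

*(i) If $\kappa>0$, then $V_{ab}$ is given by (7) at the solution of (9). Moreover $\hat G_{ii}\to D_a$ in probability, and the source and its estimate satisfy*
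$$\big(s_i(t),(\hat G\tilde s(t))_i\big)\xrightarrow{\ \mathcal D\ }(s_a,y_a).$$

*(ii) If $\kappa=0$, then $V_{ab}=V^0_{ab}$. If in addition $d=o(N^{1/2})$, then $N^{1/2}(\hat G_{ii}-1)$ converges jointly with (10) to an independent centered normal variable of variance $(\mathbb Es_a^4-1)/4$.*

*Proof:* See Appendix C. ∎

*Remark 4.* The two cases agree as $\kappa\to0$. With $F^\circ=\Xi S^{\circ\mathsf T}/N$, the linear part of $G^\circ-I$ has entries
$$\frac{v_aF^\circ_{ij}-v_bF^\circ_{ji}-u_b(C^\circ-I)_{ij}}{u_a+u_b}.$$
The remainder has spectral norm $O(\kappa)$ outside an exponentially unlikely event. Hence $V_{ab}=V^0_{ab}+O(\sqrt\kappa)$.

*Remark 5.* For fixed $d$, part (ii) is the conclusion of [5, Theorem 8]. The price of growing dimension is that Assumptions 2 and 3 restrict the growth of the nonlinearities and the source laws more than [5] does. They exclude the untruncated cubic nonlinearity, as well as Laplace and discrete sources. We have not computed $\kappa_0$. As in [5], the result is local: it does not provide the starting point $B_0$.

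### D. Identically distributed sources

With one class, the matrix model can be eliminated. We drop the class indices.

**Corollary 6.** *Let $q=1$, $0<\kappa\le\kappa_0$ and $\rho=v/u$. Let $x,x'$ be the square roots of two independent Marchenko–Pastur variables of mean one and ratio $\kappa$. Then Theorem 3(i) holds with*
$$\begin{aligned}\mu&=\mathbb Ex-\frac{\kappa\rho^2}2\,\mathbb E\frac1{x+x'},&\nu&=\kappa\rho\,\mathbb E\frac1{x+x'},\\ D&=\mathbb E\frac1x-\frac{\kappa\rho^2}2\,\mathbb E\frac1{xx'(x+x')},&V&=\frac1\kappa\Big(\frac1{1-\kappa}-D^2\Big).\end{aligned} \tag{11}$$

*Proof:* See Appendix D. ∎

*Example 1.* Let the sources be uniform on $[-\sqrt3,\sqrt3]$. Let $g$ be smooth, odd, compactly supported, and equal to $y^3$ on $[-2,2]$. Formula (5) gives $V^0=13/28$, whereas Appendix D shows that
$$V=\frac{13}{28}+\frac{7521}{3136}\,\kappa+O(\kappa^{3/2}). \tag{12}$$
Thus (5) underestimates the variance for every small $\kappa>0$. The condition $d=o(N)$ for its validity cannot be weakened in general.

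### E. Related work

*Fixed dimension.* Variance formulas for symmetric FastICA go back to Tichavský, Koldovský and Oja [3]. Ollila [4] treated the deflation-based estimator. The closest work is [5], which covers different nonlinearities and asymmetric sources. Miettinen et al. [6] gave a unified account and added the squared symmetric estimator.

*Growing dimension.* Auddy and Yuan [7] showed that order $d$ samples suffice for estimation, and that low-degree polynomial methods need order $d^2$ up to logarithmic factors. Their distributional results concern the latter regime. Urbanczik [8] studied the extraction of one source by nonrigorous methods of statistical physics. Wang and Lu [9] derived the scaling limit of an online algorithm. Ricci, Bardone and Goldt [10] studied how many samples FastICA needs to find one direction. None of these gives the law of the full symmetric estimator at $d\asymp N$.

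*Methods.* Variance corrections in proportional dimension are known in robust regression [11], [12]. From Donoho and Montanari [12] we take the idea of approaching an estimator by a message passing iteration started at equilibrium. The second equation of (9) is the divergence-free condition of Ma and Ping [13].

Graph matrices and their norm bounds are developed in [14]. Their entrywise Hermite calculus parallels that of Jones and Pesenti [15]. The link between concatenation of graph matrices and freeness was developed, for other families of graphs, by Potechin and Xu [16] and by de la Cerda et al. [17]. Appendix B proves the versions needed here. Bounding a nonlinear random matrix through Lipschitz concentration, as in Appendix A, is an idea used in [18].

## V. Conclusion

We have proved two results for a number of sources up to a constant fraction of the sample size. First, generalized symmetric FastICA has a unique fixed point near the true solution and converges to it from a nearby start. Second, the off-diagonal entries of its gain matrix are asymptotically normal. Their variance is the classical one when $d=o(N)$, and is given by (7)–(9) in the proportional regime. The largest admissible ratio $d/N$ is not determined here.

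## Appendix A. Proof of Theorem 1

### A. Preliminary results

Write $S_{it}=T_i(\xi_{it})$, with $\xi$ a standard Gaussian array. We first take $r$ small, then $\kappa_1(r)$ small, then $N$ large. The constants $c$, and those in $O(\cdot)$, do not depend on $r,d,N$. Matrix remainders are in spectral norm unless stated otherwise. An event is *likely* if its probability is at least $1-e^{-c(r)N}$.

We use the following consequence of Gaussian concentration and a net argument [19]. If an $n_1\times n_2$ matrix $F(\xi)$ is $\Lambda$-Lipschitz for the Frobenius norms, then
$$\mathbb P\big(\|F-\mathbb EF\|>c\Lambda(\sqrt{n_1}+\sqrt{n_2}+t)\big)\le e^{-t^2}. \tag{13}$$
Projections onto closed convex sets are taken in Frobenius norm, so they are 1-Lipschitz.

Let $c_0=\frac12\min(1,\min_a\alpha_a)$. Let $\psi(X)$ be the projection of $X/c_0$ onto the spectral unit ball, and put
$$\tilde\Phi(C,K)=\psi(KC^{-1/2})C^{-1/2}.$$
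Then $\tilde\Phi=\Phi$ when all singular values of $KC^{-1/2}$ are at least $c_0$. If $C,C'$ have spectra in $[1/2,2]$, then
$$\|\tilde\Phi(C,K)-\tilde\Phi(C',K')\|_F\le c\|K-K'\|_F+c(1+\|K\|)\|C-C'\|_F. \tag{14}$$

Let $u$ range as in $\Theta$. The formula $X^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(X+t)^{-1}dt$ shows that, near $(I,[u])$, the first two derivatives of $\Phi$ are bounded in spectral norm uniformly in $d$. Since $\Phi(I,[u])=I$, in that neighborhood
$$\|\Phi(C,K)-I\|\le c\big(\|C-I\|+\|K-[u]\|\big). \tag{15}$$

Put $s^+=(1,s^{\mathsf T})^{\mathsf T}$, and let $\tilde S_B$ be the submatrix of $\tilde S$ with columns in $B$. Let $\Omega_0$ be the event that
$$\big\|(\mathbb E_N-\mathbb E)[\varphi(s_i)s^+s^{+\mathsf T}]\big\|\le r^2\quad\text{for all }i\text{ and }\varphi(y)\in\{1,\ g_i'(y),\ g_i''(y),\ g_i(y)/y\}, \tag{16}$$
$$\|\tilde S_B\|\le r^{1/4}\sqrt N\quad\text{whenever }|B|\le rN. \tag{17}$$
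This event is likely. For (16), each $\varphi$ is bounded and $s^+$ is sub-Gaussian, so Bernstein's inequality and a net apply. For (17), apply (13) to $S_B$ with $t^2=2rN\log(e/r)$, take a union over at most $(e/r)^{rN}$ sets, and use $\|\bar s\|\le r^2$. On $\Omega_0$ we have $\|C-I\|\le2r^2$.

We shall also need the variant
$$K_\lambda(G)=[\lambda]GC-\mathbb E_N[g(G\tilde s)\tilde s^{\mathsf T}],\qquad |\lambda_a-\mathbb Eg_a'(s_a)|\le r.$$

**Lemma 7.** *On $\Omega_0$, let the rows of $G-I$ and $G'-I$ have norm at most $r$, and let $\mathcal K$ be $K$ or $K_\lambda$. Then $\mathbb E_Ng_i'((G\tilde s)_i)=\mathbb Eg_i'(s_i)+O(r)$. For some bounded diagonal matrix $Q$,*
$$\|\mathcal K(G)-\mathcal K(G')-Q\operatorname{diag}(G-G')\|_F\le c\sqrt r\,\|G-G'\|_F. \tag{18}$$
*If $G,G'\in\mathcal U_r$, then every row of $K(G)-[\alpha]$ has norm $O(r^{3/2})$, and*
$$\|\mathcal K(G)-\mathcal K(G')\|_F\le c\sqrt r\,\|G-G'\|_F. \tag{19}$$

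*Proof:* Row $i$ of $\mathcal K(G)$ depends only on row $i$ of $G$. Call that row $w$ and put $y=w^{\mathsf T}\tilde s$. We have $\mathbb E_N(y-s_i)^2\le9r^2$. By Cauchy–Schwarz and (16),
$$\mathbb E_Ng_i'(y)=\mathbb Eg_i'(s_i)+O(r),\qquad \mathbb E_N[g_i''(y)\tilde s]=\mathbb E[g_i''(s_i)s_i]e_i+O(r).$$
At most $rN$ samples satisfy $|y-s_i|>3\sqrt r$. On these we use (17) and the boundedness of $g_i'$. On the others we use the boundedness of $g_i''$. Together with (16), this gives
$$\mathbb E_N[g_i'(y)\tilde s\tilde s^{\mathsf T}]=\mathbb Eg_i'(s_i)\,I+\mathbb E[g_i'(s_i)(s_i^2-1)]e_ie_i^{\mathsf T}+O(\sqrt r).$$
The Jacobian of row $i$ of $K$ is therefore
$$Cw\,\mathbb E_N[g_i''(y)\tilde s]^{\mathsf T}+\mathbb E_Ng_i'(y)\,C-\mathbb E_N[g_i'(y)\tilde s\tilde s^{\mathsf T}]=Q_{ii}e_ie_i^{\mathsf T}+O(\sqrt r).$$
The same form holds for $K_\lambda$. Integration along a segment proves (18) row by row.

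By (16), row $i$ of $K(I)$ is $\alpha_ie_i+O(r^2)$. If $w^{\mathsf T}Cw=1$, then $w_i=1+O(r^2)$. This gives the bound on the rows of $K(G)-[\alpha]$. If also $w'^{\mathsf T}Cw'=1$, then $(w-w')^{\mathsf T}C(w+w')=0$. Hence $|w_i-w_i'|\le cr\|w-w'\|$, and (19) follows. ∎

Bounds on rows do not control the smallest singular value of $K(G)$. The next lemma supplies the missing spectral bound.

**Lemma 8.** *Let $L(\xi)$ be a $d\times d$ matrix, invariant under permutations of the columns of $\xi$. Suppose that $\|L-I\|\le r$ everywhere and that $L$ is $r^{-1/4}N^{-1/2}$-Lipschitz. Then it is likely, uniformly in $L$, that*
$$\|g(L\tilde S)J\|\le c\sqrt N,\qquad\|\operatorname{off}K(L)\|\le cr^2.$$

*Proof:* Let $X$ be the projection of $\tilde S$ onto the convex set of matrices that satisfy (17) and have norm at most $2\sqrt N$. Then $X=\tilde S$ on $\Omega_0$.

Split the columns into at most $2/r$ blocks $B$ of size at most $rN$. Since $\|X_B\|\le r^{1/4}\sqrt N$, the matrix $g(LX_B)$ is $O(1)$-Lipschitz. By (13), it is likely that all these blocks are within $O(\sqrt{rN})$ of their means. Adding the squared norms gives $\|g(LX)-\mathbb Eg(LX)\|=O(\sqrt N)$. By permutation invariance the mean has identical columns, so $J$ annihilates it. This proves the first bound.

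Project $g(LX)J$ onto the spectral ball of radius $c\sqrt N$ and multiply by $X^{\mathsf T}/N$. The result is $O(r^{-1/4}N^{-1/2})$-Lipschitz, and it is likely to equal $g(L\tilde S)\tilde S^{\mathsf T}/N$. By Cauchy–Schwarz, the means of these two matrices differ by $o(1)$. Put $y=L\tilde s(1)$ and $\bar\Delta=\mathbb EL-I$. By (13), it is likely that
$$L=I+\bar\Delta+O(r^2),\qquad \mathbb E_N[g(L\tilde s)\tilde s^{\mathsf T}]=\mathbb E[g(y)\tilde s(1)^{\mathsf T}]+O(r^2). \tag{20}$$

We compute the last expectation. Since $\operatorname{Cov}(\bar s)=I/N$ and $\mathbb E\|g(y)\|^2=O(d)$, replacing the factor $\tilde s(1)$ by $s(1)$ costs $O(\sqrt{d/N})$. For standard normal $z$, the Gaussian covariance identity reads
$$\mathbb E[T_j(z)F(z)]=\mathbb E[\phi_j(z)F'(z)],\qquad \phi_j(x)=\int_0^1\mathbb E\,T_j'\big(tx+\sqrt{1-t^2}\,z\big)\,dt.$$
The function $\phi_j$ is bounded. The variable $\varsigma_j=(\phi_jT_j')(\xi_{j1})$ is bounded and has mean $\mathbb Es_j^2=1$.

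The Jacobian of $y$ with respect to the first column of $\xi$ is
$$(1-N^{-1})L\operatorname{diag}\big(T_j'(\xi_{j1})\big)+O\big(r^{-1/4}N^{-1/2}\|\tilde s(1)\|\big).$$
Also $\mathbb E\|L-\mathbb EL\|=O(r^{-1/4}\sqrt{d/N})$. For small $\kappa_1(r)$ we obtain
$$\mathbb E[g(y)\tilde s(1)^{\mathsf T}]=\mathbb E\big[\operatorname{diag}(g'(y))(I+\bar\Delta)\operatorname{diag}(\varsigma)\big]+O(r^2).$$

The term with $I$ is diagonal. For the other term, permutation invariance gives
$$\mathbb E(y_i-s_i(1))^2\le2r^2\mathbb E\|C\|+2/N=O(r^2).$$
For random vectors $\varepsilon,\varsigma$, Cauchy–Schwarz gives
$$\big\|\mathbb E[\operatorname{diag}(\varepsilon)\bar\Delta\operatorname{diag}(\varsigma)]\big\|\le\|\bar\Delta\|\max_i\|\varepsilon_i\|_{L^2}\max_j\|\varsigma_j\|_{L^2}.$$
We may thus replace $g'(y)$ by $g'(s(1))$ in that term, at cost $O(r^2)$. By independence of the sources,
$$\operatorname{off}\mathbb E[g(y)\tilde s(1)^{\mathsf T}]=\operatorname{off}\big([\mathbb Eg']\bar\Delta\big)+O(r^2).$$
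By (20) and Lemma 7, the first term of $K(L)$ has the same off-diagonal part up to $O(r^2)$. The two cancel. ∎

### B. Proof of the theorem

*Step 1: the first $N$ iterates.* We construct decreasing events $\Omega_k$, invariant under column permutations. On $\Omega_k$ we require that $G_k\in\mathcal U_r$, that $\|G_k-I\|\le r$, and that $G_k$ is an $r^{-1/4}N^{-1/2}$-Lipschitz function of $\xi$.

We have $G_0=\Phi(C,B_0HC)$. The polar factor of a matrix $X$ is within $2\|X-I\|$ of $I$, so $\|G_0-I\|\le r/2+O(r^2)$. Together with (14), this proves the requirements on $\Omega_0$.

Given $\Omega_k$, extend $G_k$ to all arrays with the same Lipschitz constant, by Kirszbraun's theorem. Average the extension over column permutations and project it onto $\{\|G-I\|\le r\}$. The result agrees with $G_k$ on $\Omega_k$ and satisfies the hypotheses of Lemma 8. Let $\Omega_{k+1}$ be the part of $\Omega_k$ where the conclusions of that lemma hold. There, Lemmas 7 and 8 give
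$$\|K(G_k)-[\alpha]\|\le cr^{3/2}. \tag{21}$$
Hence $\Phi=\tilde\Phi$ at this step, and (15) gives $\|G_{k+1}-I\|\le r$.

It remains to check the Lipschitz constant. Take $\xi,\xi'\in\Omega_{k+1}$, write $G=G_k(\xi)$, and use primes for quantities computed from $\xi'$. Put $\delta=N^{-1/2}\|\xi-\xi'\|_F$. Then $\|C-C'\|_F\le c\delta$. The first bound of Lemma 8 and the identity
$$g(G\tilde S)\tilde S^{\mathsf T}-g(G\tilde S')\tilde S'^{\mathsf T}=g(G\tilde S)J(S-S')^{\mathsf T}+\big(g(G\tilde S)-g(G\tilde S')\big)\tilde S'^{\mathsf T}$$
control the change of the second term of $K$. The boundedness of $g''$ controls that of the first. Thus $\|K(G)-K'(G)\|_F\le c\delta$.

Next, the two orthogonality constraints give
$$(G-G')CG^{\mathsf T}+G'C(G-G')^{\mathsf T}=G'(C'-C)G'^{\mathsf T}.$$
Hence $\|\operatorname{diag}(G-G')\|_F\le cr\|G-G'\|_F+c\delta$. By (18) and (14),
$$\|G_{k+1}(\xi)-G_{k+1}(\xi')\|_F\le c(\sqrt r\,r^{-1/4}+1)\delta\le r^{-1/4}\delta.$$
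The induction is complete. By a union bound, $\Omega_N$ is likely.

*Step 2: convergence.* By (14) and (19), the map $G\mapsto\tilde\Phi(C,K(G))$ has Lipschitz constant at most $1/2$ on $\mathcal U_r$. Work on $\Omega_N$. As long as (21) holds with $2c$ in place of $c$, the iterates stay in $\mathcal U_r$ and
$$\|G_{k+1}-G_k\|_F\le2^{1-k}r\sqrt d.$$
The displacements after step $N-1$ then sum to $O(2^{-N}\sqrt d)$. By (19) and induction, (21) holds with $2c$ for all $k$.

The iterates therefore converge, at the stated rate, to a solution of $\hat G=\Phi(C,K(\hat G))$ that obeys the stated bounds. The matrix $M=K(\hat G)\hat G^{\mathsf T}=(K(\hat G)C^{-1}K(\hat G)^{\mathsf T})^{1/2}$ is symmetric and equals $[\alpha]+O(r)$.

*Step 3: uniqueness.* Let $G'\in\mathcal U_r$ be a fixed point. Then $K(G')G'^{\mathsf T}=M'\Lambda$, where $M'$ is positive definite and $\Lambda$ is a diagonal matrix of signs. By Lemma 7 the left side has positive diagonal, so $\Lambda=I$.

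The matrices $O=\hat GC^{1/2}$ and $O'=G'C^{1/2}$ are orthogonal. They satisfy $K(\hat G)C^{-1/2}=MO$ and $K(G')C^{-1/2}=M'O'$. Moreover,
$$\langle MO-M'O',O-O'\rangle_F=\tfrac12\operatorname{tr}\big[(M+M')(O-O')(O-O')^{\mathsf T}\big]\ge\tfrac{c_0}2\|O-O'\|_F^2.$$
By (19) the left side is at most $c\sqrt r\|O-O'\|_F^2$. Hence $G'=\hat G$. ∎

## Appendix B. Entrywise and spectral functions of graph matrices

Here $\kappa>0$ is small and fixed. Time indices have type $0$, and source indices of class $a$ have type $a$. Put $\pi_0=1$ and $\pi_a=\kappa p_a$. Let $\zeta$ be an auxiliary $d\times N$ standard Gaussian matrix, independent of $S$.

### A. Networks

A *diagram* $\Gamma$ is a finite simple graph with typed vertices and two distinct ordered roots. The other $n(\Gamma)$ vertices are *inner*. Each edge $e$ joins a vertex of some type $a\ge1$ to one of type $0$. It carries a polynomial $h_e$ with $\mathbb Eh_e(s_a,z)=0$. Define
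$$M_\Gamma(x,y)=N^{-n(\Gamma)/2}\sum_\varphi\prod_eh_e\big(S_{\varphi(e)},\zeta_{\varphi(e)}\big),\qquad X_\Gamma=N^{-1/2}M_\Gamma. \tag{22}$$
The sum runs over injective, type-preserving labellings that send the roots to $x,y$. We extend this notation to finite linear combinations. Exchanging the roots gives $\Gamma^{\mathsf T}$.

A diagram is a *network* if every vertex lies on a simple path between the roots. Deleting one root leaves a network connected. A network is *composite* if some inner vertex separates the roots, and *prime* otherwise. Cutting at the separating vertices writes a network uniquely as a concatenation $\Gamma_1\cdots\Gamma_n$ of primes. A composite network has no edge between its roots, and its inner vertices induce a connected graph.

For networks with the same root types, put
$$\langle\Gamma,\Gamma'\rangle=\lim\mathbb E[M_\Gamma(x,y)M_{\Gamma'}(x,y)],\qquad x\ne y.$$
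Only labellings with identical edge sets contribute. So the limit exists, and it vanishes unless the rooted graphs are isomorphic. In particular, prime networks are orthogonal to composite ones. For linear combinations, a subscript $a$ or $ab$ selects the root types $(a,0)$ or $(a,b)$.

In the next three lemmas, bounds on random quantities hold in every $L^p$ with $p<\infty$.

**Lemma 9.**

*(i) If a diagram $\Gamma$ has $\iota$ isolated inner vertices, then $M_\Gamma(x,y)=O(N^{\iota/2})$.*

*(ii) If $\Gamma$ is a network, then $\|X_\Gamma\|=O(N^\epsilon)$ for every $\epsilon>0$.*

*(iii) Let $Z$ be a combination of composite networks. Finitely many entries of $M_Z$, at distinct unordered pairs of indices, converge to independent centered normal variables with the variances $\langle Z,Z\rangle$ of their types. The entry $M_Z(i,t)$ is independent of $S_{it}$.*

*Proof:* (i) The isolated vertices contribute a deterministic factor $O(N^{\iota/2})$, so assume $\iota=0$. In a nonzero term of the $2p$-th moment, every label of an inner vertex occurs at least twice. There are thus $O(N^{pn(\Gamma)})$ such terms, which matches the normalization.

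(ii) Colour the indices independently and uniformly by the vertices of $\Gamma$. Keep only the labellings that send each vertex to an index of its own colour. Averaging over colourings recovers a constant multiple of $M_\Gamma$. It therefore suffices to bound the matrix $M$ of a fixed colouring.

In $\mathbb E\operatorname{tr}(MM^{\mathsf T})^p$, an edge can coincide only with copies of itself. Fix a simple path of length $l$ between the roots. In a nonzero term, its $2p$ copies form a closed walk with every edge repeated. They thus use at most $pl+1$ labels. Each of the other $n(\Gamma)-l+1$ inner vertices takes at most $p$ labels. Hence $\mathbb E\operatorname{tr}(MM^{\mathsf T}/N)^p=O(N)$ for every $p$.

(iii) In a nonzero term of a joint moment, each inner label is repeated or equals a root label. Counting as in (i), only terms in which every inner label occurs exactly twice, and differs from all root labels, survive in the limit.

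If two factors share an inner label in such a term, they share all edges at it. By connectedness of their inner vertices, they share all their edges, and hence their roots. The factors are therefore matched in pairs, and different pairs use disjoint edges. This is Wick's formula. The last assertion holds because there is no edge between the roots. ∎

To multiply two entries, we sum over the ways in which their labellings overlap. On each doubled edge we write $hh'=\mathbb E[hh']+(hh'-\mathbb E[hh'])$. The first choice deletes the edge, and the second leaves a centered edge. We call this the *overlap expansion*. Each of its terms is a multiple of the entry of a diagram.

**Lemma 10.** *Let $\Gamma$ be prime, and let $\Gamma'$ have prime factors $\Gamma_1,\dots,\Gamma_n$. Suppose the second root of $\Gamma$ and the first root of $\Gamma'$ have type $b$. Then*
$$X_\Gamma X_{\Gamma'}=X_{\Gamma\Gamma'}+c_NX_{\Gamma_2\cdots\Gamma_n}+\mathcal E,\qquad c_N\to\pi_b\langle\Gamma^{\mathsf T},\Gamma_1\rangle,\qquad\|\mathcal E\|_F=O(1). \tag{23}$$
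*For $n=1$, the empty concatenation stands for the identity on the indices of the first root type of $\Gamma$.*

*Proof:* Consider $\sqrt N(X_\Gamma X_{\Gamma'})(x,y)$ with $x\ne y$, and call the junction vertex $o$. An overlap that identifies $k$ further pairs of vertices gives constant multiples of $N^{-k/2}M_{\Gamma''}(x,y)$, for diagrams $\Gamma''$. The case $k=0$ gives the concatenation.

Let $k\geq1$. Let $\mathcal W$ be the set of $k+1$ common vertices, and let $\mathcal W_0\subset\mathcal W$ be the set of isolated inner vertices of $\Gamma''$. By Lemma 9(i), the term is $O(N^{-1/2})$ unless $|\mathcal W_0|\ge k$. Assume this inequality. A vertex of $\mathcal W_0$ has the same neighbors in both networks, and they all lie in $\mathcal W$.

Take a simple path of $\Gamma$ from $x$ to $o$ through a vertex of $\mathcal W_0$. Going from that vertex towards $x$, we leave $\mathcal W_0$ at a vertex $w\in\mathcal W\setminus\mathcal W_0$. This is the only vertex of $\mathcal W\setminus\mathcal W_0$. Going towards $o$, we therefore never leave $\mathcal W_0$, so $o\in\mathcal W_0$.

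It follows that every path of $\Gamma$ from $o$ to $x$ meets $w$. Primality forces $w=x$. Since $\Gamma-x$ is connected, $\mathcal W$ is all of $\Gamma$. Thus $\Gamma'$ begins with a copy of $\Gamma^{\mathsf T}$, attached to the rest only at $w$. This copy is prime, so it is $\Gamma_1$, and all its edges have been deleted. Summing over the isomorphisms and over the labels of $\mathcal W_0$ gives the second term of (23).

Now consider $(X_\Gamma X_{\Gamma'})(x,x)$. Lemma 9(i) holds equally for diagrams with one root. A term with $k$ identifications of inner vertices and $\iota$ isolated inner vertices is $O(N^{(\iota-k-1)/2})$, where $\iota\le k+1$. In case of equality, connectedness forces the networks to coincide and all edges to be deleted. These terms are deterministic, occur only for $n=1$, and give $c_N$.

The entries of $\mathcal E$ are thus $O(N^{-1})$ off the diagonal and $O(N^{-1/2})$ on it. ∎

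**Lemma 11.** *Let $Z$ be a combination of composite networks with fixed root types, and let $\langle Z,Z\rangle=\sigma^2$. Let $Z^{(k)}$ be obtained by gluing $k$ copies of $Z$ at the roots. If $\mathrm{He}_k$ are the monic Hermite polynomials of variance $\sigma^2$, then*
$$\mathrm{He}_k\big(M_Z(x,y)\big)=M_{Z^{(k)}}(x,y)+o(1).$$

*Proof:* Apply the overlap expansion to $M_Z(x,y)M_{Z^{(k)}}(x,y)$. By Lemma 9(i), a term is negligible unless all identified inner vertices become isolated. By connectedness, either nothing is identified, or the first factor is matched with one whole copy in $Z^{(k)}$. Hence, entrywise,
$$M_ZM_{Z^{(k)}}=M_{Z^{(k+1)}}+k\sigma^2M_{Z^{(k-1)}}+o(1).$$
This is the Hermite recursion. ∎

### B. The entrywise step and the spectral step

Let $\Omega$ be the event $\Omega_N$ of Appendix A, for $r=r_0$ and $B_0=H^{-1}$. In the Gaussian model (6), let $\Omega$ instead be the event
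$$\|C^\circ-I\|+\|\Xi S^{\circ\mathsf T}/N\|\le c\sqrt\kappa. \tag{24}$$
On (24) we have $\Phi=\tilde\Phi$, and its complement is exponentially unlikely. That complement does not affect (7), because $\|Y^\circ\|_F^2=dN$, $\|G^\circ\|_F^2=\operatorname{tr}(C^\circ)^{-1}$ and $\mathbb E\operatorname{tr}(C^\circ)^{-2}=O(N)$.

For sequences of $d\times N$ matrices $Y$ and of $d\times d$ matrices $G$, define the seminorms
$$|Y|_\Omega^2=\limsup N^{-2}\,\mathbb E\big[1_\Omega\|Y\|_F^2\big],\qquad |G|_\Omega^2=\limsup N^{-1}\,\mathbb E\big[1_\Omega\|G\|_F^2\big].$$
From now on we identify a combination $Z$ with its matrix $M_Z$. The matrix $S$ is a combination of single edges. We use two notions for $d\times N$ matrices:

- $R$ has *prime type* $(u,v)$ if it is a $|\cdot|_\Omega$-limit of combinations $R_n$ of primes with $\langle R_n,S\rangle_a\to u_a$ and $\langle R_n,R_n\rangle_a\to u_a^2+v_a^2$.
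- $Z$ has *composite type* $\sigma$ if it is a $|\cdot|_\Omega$-limit of combinations $Z_n$ of composite networks with $\langle Z_n,Z_n\rangle_a\to\sigma_a^2$.

**Lemma 12.** *Let $Z$ have composite type $\sigma$, or let $Z=[\sigma]\zeta$. Let $f_a$ be Lipschitz, and suppose that $\mathsf f_a=f_a(s_a,\sigma_az)$ satisfies $\mathbb E\mathsf f_a=\mathbb E[z\mathsf f_a]=0$. Then the matrix with entries $f_i(S_{it},Z_{it})$ has prime type $(u,v)$, where $u_a=\mathbb E[s_a\mathsf f_a]$ and $u_a^2+v_a^2=\mathbb E\mathsf f_a^2$.*

*Proof:* Work in one class. Polynomials are dense in $L^2$ of the law of $(s_a,\sigma_az)$, because this law is sub-Gaussian. Orthogonal projection therefore approximates $\mathsf f_a$ by finite sums
$$\sum_kh_k(s_a)\,\mathrm{He}_k(\sigma_az),\qquad \mathbb Eh_0=\mathbb Eh_1=0,$$
with polynomial $h_k$. If $Z=[\sigma]\zeta$ or $\sigma_a=0$, such a sum is a single centered edge, and we are done.

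Otherwise, rescale $Z_n$ to have variance exactly $\sigma_a^2$. Since $f_a$ is Lipschitz, we may replace $Z$ by $Z_n$. By Lemma 9(i) and (iii), the mean square error of the polynomial approximation converges to its value under $(s_a,\sigma_az)$. So do the required inner products.

Now apply Lemma 11. The product $(h_k(S_{it})-\mathbb Eh_k)\,Z_n^{(k)}(i,t)$ consists of networks with an edge between the roots, and these are prime. The remaining terms $(\mathbb Eh_k)Z_n^{(k)}$ have $k\ge2$, so they are prime too. ∎

Put $C_0=SS^{\mathsf T}/N$.

**Lemma 13.** *For $(u,v)$ as in $\Theta$, the limits (7) exist. Let $R$ have prime type $(u,v)$, and put $K=RS^{\mathsf T}/N$ and $G=\tilde\Phi(C_0,K)$. Then:*

*(i) $G-[D]$ is a $|\cdot|_\Omega$-limit of matrices $N^{-1/2}Z_n$, where $Z_n$ is a combination of composite networks and $\langle Z_n,Z_n\rangle_{ab}\to V_{ab}$.*

*(ii) $GS-[m]S-[\chi]R$ has composite type $\sigma$.*

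*(iii) There is a matrix $K^\flat$ with $\|K^\flat-[u]\|\le c\sqrt\kappa$ and $|K-K^\flat|_\Omega=0$.*

*(iv) If $R'$ also has prime type $(u,v)$, then $|(R-R')S^{\mathsf T}/N|_\Omega=\sqrt\kappa\,|R-R'|_\Omega$.*

*Proof:* *Step 1: polynomials.* First let $R$ be a finite combination of primes, with arbitrary parameters $(u,v)$. Let $\mathcal P$ be a noncommutative polynomial in $C_0,K,K^{\mathsf T}$ and the coordinate projections $\Pi_a$ onto the classes.

Multiply out $\mathcal P$ and $\mathcal PS$ from right to left using (23). By Lemma 9(ii), the accumulated errors have seminorm zero. We obtain concatenations of the class blocks of $S$, $R$ and their transposes. A concatenation of two or more factors is composite. So, up to seminorm zero,
$$\mathcal P=[D']+N^{-1/2}Z',\qquad \mathcal PS=[m']S+[\chi']R+Z'', \tag{25}$$
where $Z',Z''$ are combinations of composite networks.

By (23), the coefficients $D',m',\chi'$ are polynomials in $(u,v)$ that depend only on $\mathcal P$ and $\pi$. The same is therefore true of
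$$\lim N^{-1}\mathbb E\operatorname{tr}\mathcal P=\sum_a\pi_aD_a'.$$
Apply this to $\Pi_a\mathcal P\Pi_b\mathcal P^{\mathsf T}$ and $\Pi_a\mathcal PC_0\mathcal P^{\mathsf T}$. By orthogonality in (25), the same is also true of $\langle Z',Z'\rangle_{ab}$ and $\langle Z'',Z''\rangle_a$.

The model (6) is the special case of Gaussian sources with $R=[u]S+[v]\zeta$. All these numbers therefore equal their values in (6). In that model every polynomial has bounded norm in every $L^p$. Consequently, the expected singular value distribution of any $\mathcal P$ converges, with all moments, to the same compactly supported law as in (6).

*Step 2: approximation of $\tilde\Phi$.* Approximate $x^{-1/2}$ uniformly on $[1/2,2]$ by a polynomial $q_1$. Since $\psi$ is Lipschitz, $\psi(Kq_1(C_0))q_1(C_0)$ approximates $G$ in seminorm. The map $\psi$ acts on singular values by $x\mapsto\min(x/c_0,1)$. Approximate this function by an odd polynomial on an interval that contains the limiting singular values of $Kq_1(C_0)$.

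By Step 1, we obtain polynomials $\mathcal P_\epsilon$ with $|G-\mathcal P_\epsilon|_\Omega\le\epsilon$. One choice of $\mathcal P_\epsilon$ serves all finite combinations $R$ whose parameters lie in a given bounded set, including those of the Gaussian model.

*Step 3: identification.* In the Gaussian model, the orthogonal parts of (25) for $\mathcal P_\epsilon$ are Cauchy as $\epsilon\to0$. Hence the limits (7) exist, $D'\to D$, and $\langle Z',Z'\rangle_{ab}\to V_{ab}$.

We have $\mathbb E(Y^\circ_{it})^2=1$. The limiting projection of $Y^\circ_{it}$ onto the span of $S^\circ_{it}$ and $\Xi_{it}$ is
$$\mu_aS^\circ_{it}+\nu_a\Xi_{it}=m_aS^\circ_{it}+\chi_a(u_aS^\circ_{it}+v_a\Xi_{it}).$$
Since $v_a>0$, it follows that $(m',\chi')\to(m,\chi)$ and $\langle Z'',Z''\rangle_a\to\sigma_a^2$.

For general $R$, apply (25) to its approximations $R_n$. By (14), letting $n\to\infty$ and then $\epsilon\to0$ proves (i) and (ii).

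For (iii), let $K^\flat$ be the projection of $K$ onto $\{\|K-[u]\|\le c\sqrt\kappa\}$, with $c$ large. By Step 1 and (24), for large $n$ the limiting singular values of $R_nS^{\mathsf T}/N-[u]$ lie in $[0,c\sqrt\kappa]$. The distance from $R_nS^{\mathsf T}/N$ to the ball thus has seminorm zero. Now let $n\to\infty$.

For (iv), apply Step 1 to $R_n-R_n'$, whose parameter $u$ tends to zero. When $u=0$, the Gaussian model gives $|K|_\Omega^2=\kappa\sum_a\pi_av_a^2=\kappa|R|_\Omega^2$. ∎

## Appendix C. Proofs of Lemma 2 and Theorem 3

### A. Proof of Lemma 2

The limits (7) exist by Lemma 13. Put $F^\circ=\Xi S^{\circ\mathsf T}/N$, so that
$$G^\circ=\Phi\big(C^\circ,[u]C^\circ+[v]F^\circ\big).$$
At $(C^\circ,F^\circ)=(I,0)$ this equals $I$ for all $(u,v)$. By the bounds on the derivatives of $\Phi$, both $G^\circ-I$ and its derivative in $(u,v)$ are $O(\sqrt\kappa)$ on (24).

The numbers $\mu_a,\nu_a,\sigma_a$ are the limiting coordinates of $Y^\circ_{it}$ along two orthonormal variables, and its $L^2$ distance from their span. Therefore $(\mu_a,\nu_a,\sigma_a)$ is within $O(\sqrt\kappa)$ of $(1,0,0)$, and is $O(\sqrt\kappa)$-Lipschitz in $(u,v)$. In particular $|\chi_a|\sup|\ell_a'|\le1/2$ for small $\kappa$, so (8) has a unique solution.

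In each class, let $E_0,E_1,E_2,E_3$ be the four expectations in (9), in reading order. Then (9) is the fixed point equation of the map
$$\Psi=\big(\lambda-E_1,\ \vartheta-E_0,\ E_2-E_1,\ (E_3-E_2^2-E_0^2)^{1/2}\big).$$
Regard $(\mu,\nu,\sigma)$ as free variables near $(1,0,0)$. Then $\Psi$ is jointly $C^1$ in these variables and $\theta$. At $(1,0,0)$ we have $y_a=s_a$, and $\Psi$ is identically $\theta^0$.

Now substitute the actual functions $\mu,\nu,\sigma$. For small $\kappa$, the map $\Psi$ becomes a contraction of $\Theta$ into an $O(\sqrt\kappa)$-neighborhood of $\theta^0$. ∎

### B. From Frobenius bounds to entries

Suppose the law of a $d\times d$ matrix $\mathcal E$ is invariant under class-preserving relabellings of the sources. Average over the pairs with the same classes as a given pair $i\ne j$. By concavity and Assumption 1,
$$\mathbb E\min(1,N\mathcal E_{ij}^2)\le\mathbb E\min\big(1,\ cNd^{-2}\|\mathcal E\|_F^2\big). \tag{26}$$
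The same averaging applies to diagonal entries, to rows, and to entries of $d\times N$ matrices. The estimator $\hat G$ and the matrices (22) are equivariant under these relabellings and under permutations of time.

### C. Proof of Theorem 3(i)

Let $\theta$ solve (9), and put $r=r_0$.

*Step 1: an auxiliary iteration.* Define $f_a(s,w)=\ell_a(y)$, where $y$ solves $y=m_as+w+\chi_a\ell_a(y)$. The function $f_a$ is Lipschitz, uniformly for small $\kappa$. By Gaussian integration by parts and (9),
$$\mathbb E[zf_a(s_a,\sigma_az)]=\sigma_a\,\mathbb E\frac{\ell_a'(y_a)}{1-\chi_a\ell_a'(y_a)}=0.$$
Starting from $Z^0=[\sigma]\zeta$, define
$$\begin{aligned}R^k&=f(S,Z^k),&K^k&=R^kS^{\mathsf T}/N,\\ G^k&=\tilde\Phi(C_0,K^k),&Z^{k+1}&=G^kS-[m]S-[\chi]R^k.\end{aligned}$$
By (9) and Lemmas 12 and 13(ii), every $R^k$ has prime type $(u,v)$, and every $Z^{k+1}$ has composite type $\sigma$.

Lemma 13(iv), inequality (14) and the bound $\chi=O(\sqrt\kappa)$ give
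$$|Z^{k+1}-Z^k|_\Omega\le c\sqrt\kappa\,|Z^k-Z^{k-1}|_\Omega.$$
For small $\kappa_0$, these differences are $O(2^{-k})$. The definition of $f$ gives $R^k=\ell(G^kS+Z^k-Z^{k+1})$. Hence
$$|R^k-\ell(G^kS)|_\Omega=O(2^{-k}). \tag{27}$$

*Step 2: an approximate fixed point.* Since $\tilde S\mathbf 1=0$, we have $K_\lambda(G)=\ell(G\tilde S)\tilde S^{\mathsf T}/N$. Put
$$\mathcal T(G)=\tilde\Phi(C,K_\lambda(G)).$$
For small $\kappa_0$, Lemma 2 gives $|\lambda_a-\mathbb Eg_a'(s_a)|\le r$. By (14) and (19), on $\Omega$ the map $\mathcal T$ has Lipschitz constant at most $1/2$ on $\mathcal U_r$.

Take $K^\flat$ from Lemma 13(iii) applied to $R^k$, and put $G^\flat=\tilde\Phi(C,K^\flat)$. On $\Omega$ this equals $\Phi(C,K^\flat)$. By (15), $\|G^\flat-I\|=O(r^2+\sqrt\kappa)\le r$, so $G^\flat\in\mathcal U_r$. Since $\|C-C_0\|_F\le1$ and $\|S-\tilde S\|_F\le\sqrt N$ on $\Omega$, inequality (14) gives
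$$|G^\flat-G^k|_\Omega=0,\qquad|G^\flat\tilde S-G^kS|_\Omega=0.$$

Now
$$K^k-K_\lambda(G^\flat)=\big(R^k-\ell(G^\flat\tilde S)\big)\tilde S^{\mathsf T}/N+R^k\mathbf 1\bar s^{\mathsf T}/N.$$
The last term has seminorm zero. Indeed, for a finite combination $R_n$ in place of $R^k$, its Frobenius norm is $O(N^\epsilon)$ by Lemma 9(ii). The difference $R^k-R_n$ contributes at most $|R^k-R_n|_\Omega$. By (27) and (14),
$$|G^\flat-\mathcal T(G^\flat)|_\Omega=O(2^{-k}). \tag{28}$$

*Step 3: comparison with the estimator.* With $M$ and $O$ as in Appendix A,
$$K_\lambda(\hat G)C^{-1/2}=\Big(M+[\lambda]-\operatorname{diag}\big(\mathbb E_Ng'(\hat G\tilde s)\big)\Big)O.$$
The first factor is symmetric and equals $[\alpha]+O(r)$, so its eigenvalues exceed $c_0$. Thus $\psi$ maps the product to the orthogonal matrix $O$, which means that $\mathcal T(\hat G)=\hat G$. Contraction and (28) yield
$$|\hat G-G^k|_\Omega=O(2^{-k}). \tag{29}$$

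*Step 4: limit laws.* Fix $\epsilon>0$. By (29) and Lemma 13(i), there is a combination $Z$ of composite networks such that
$$\big|\hat G-[D]-N^{-1/2}Z\big|_\Omega\le\epsilon,\qquad|\langle Z,Z\rangle_{ab}-V_{ab}|\le\epsilon.$$
By (26),
$$\limsup\mathbb E\min\big(1,|N^{1/2}\hat G_{ij}-Z(i,j)|^2\big)\le c\epsilon^2/\kappa^2.$$
Apply Lemma 9(iii) and let $\epsilon\to0$. This proves (10). Since $Z$ has zero diagonal, the same averaging gives $\hat G_{ii}\to D_a$ in probability.

Finally, $\hat G\tilde S$ is within $O(2^{-k})$ in seminorm of $[m]S+Z^k+[\chi]f(S,Z^k)$. By Lemma 9(iii) and averaging, $(S_{it},Z^k_{it})$ converges in law to $(s_a,\sigma_az)$. Letting $k\to\infty$ proves the last assertion. ∎

### D. Proof of Theorem 3(ii)

Now Theorem 1 applies with arbitrarily small $r$, and by uniqueness it always produces the same $\hat G$. Put
$$\Delta=\hat G-I,\qquad \Upsilon=C-I,\qquad F=K(\hat G)-[\alpha].$$
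All three are $o_P(1)$ in spectral norm. Let $\varrho=\|\Delta\|_F+\|\Upsilon\|_F+\|\bar s\|$, and write $\simeq$ for equality up to Frobenius norm $o_P(\varrho)$.

Put $\varepsilon_i=\gamma_is_i+\eta_i-g_i(s_i)$. This variable is centered, is uncorrelated with $s_i$, and has variance $(v_i^0)^2$. Define $F^0_{ij}=\mathbb E_N[(\alpha_is_i+\varepsilon_i)\tilde s_j]$.

By (18), $\operatorname{off}F\simeq\operatorname{off}K(I)$. Moreover,
$$\mathbb E_N\big[(g_i(s_i)-g_i(\tilde s_i))\tilde s\big]=\bar s_i\,\mathbb E_N[g_i'(s_i)\tilde s]+O(\bar s_i^2).$$
By (16), this vector has norm $O(r^2|\bar s_i|)$ outside coordinate $i$. Together with the first assertion of Lemma 7, this gives $\operatorname{off}F\simeq\operatorname{off}F^0$.

The constraint $\hat GC\hat G^{\mathsf T}=I$ and the symmetry of $K(\hat G)\hat G^{\mathsf T}$ now read
$$\Delta+\Delta^{\mathsf T}+\Upsilon\simeq0,\qquad \Delta[\alpha]-[\alpha]\Delta^{\mathsf T}\simeq F^0-F^{0\mathsf T}.$$
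Solving entrywise gives $\Delta\simeq\Delta^0$, where
$$\Delta^0_{ij}=\frac{F^0_{ij}-F^0_{ji}-\alpha_i\Upsilon_{ij}}{\alpha_i+\alpha_j}.$$
By their second moments, $\|\Delta^0\|_F$, $\|\Upsilon\|_F$ and $\|\bar s\|$ are $O_P(d/\sqrt N)$. Hence $\varrho=O_P(d/\sqrt N)$ and $\|\Delta-\Delta^0\|_F=o_P(d/\sqrt N)$.

By (26), for $i\ne j$,
$$N^{1/2}\hat G_{ij}=N^{1/2}\,\frac{\mathbb E_N[\varepsilon_is_j-\varepsilon_js_i-\alpha_js_is_j]}{\alpha_i+\alpha_j}+o_P(1).$$
The summands, divided by $\alpha_i+\alpha_j$, have variance (5). They are uncorrelated for different $j$, and uncorrelated with $s_i^2-1$. The central limit theorem gives (10).

By averaging within classes, row $i$ of $\Delta$ and row $i$ of $\Upsilon$ have squared norms $O_P(d/N)$. The constraint therefore gives $2\Delta_{ii}=-\Upsilon_{ii}+O_P(d/N)$. This proves the assertion for $d=o(N^{1/2})$. ∎

## Appendix D. Computations for one class

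### A. Proof of Corollary 6

We have $K^\circ(C^\circ)^{-1/2}=u(C^\circ)^{1/2}+vE$, where $E=F^\circ(C^\circ)^{-1/2}$. The matrix $E$ has i.i.d. $\mathcal N(0,1/N)$ entries and is independent of $C^\circ$. Let $O$ be the polar factor of this sum. Then $\mu,\nu,D$ are the limiting expectations of
$$d^{-1}\operatorname{tr}\big(O(C^\circ)^{1/2}\big),\qquad d^{-1}\operatorname{tr}(OE^{\mathsf T}),\qquad d^{-1}\operatorname{tr}\big(O(C^\circ)^{-1/2}\big).$$
These are the partial derivatives at $\epsilon=0$ of the convex function
$$(u,v,\epsilon)\mapsto d^{-1}\big\|u(C^\circ)^{1/2}+\epsilon(C^\circ)^{-1/2}+vE\big\|_*, \tag{30}$$
where $\|\cdot\|_*$ is the sum of the singular values.

We use the square case of the theorem of Dozier and Silverstein [20]. Suppose the singular value distribution of a $d\times d$ matrix converges almost surely to the law of a variable $w$. Add an independent matrix with i.i.d. $\mathcal N(0,\tau/d)$ entries. Then the distribution of the squared singular values converges, and the Stieltjes transform $\mathfrak m$ of its limit satisfies
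$$\mathfrak m(-t^2)=\mathbb E\Big[\frac{w^2}{1+\tau\mathfrak m(-t^2)}+t^2\big(1+\tau\mathfrak m(-t^2)\big)\Big]^{-1},\qquad t>0.$$

In our case $w=ux+\epsilon/x$ and $\tau=\kappa v^2$. Put $\omega=t(1+\tau\mathfrak m)$ and $h(\omega)=\mathbb E[\omega/(w^2+\omega^2)]$. The equation becomes
$$t\,\mathfrak m=h(\omega),\qquad t=\omega-\tau h(\omega).$$
For small $\kappa$ and $\epsilon$ we have $\tau|h'|<1$, so $\omega\mapsto t$ is an increasing bijection of $(0,\infty)$. The limit of (30) is the mean singular value, namely
$$\begin{aligned}\frac2\pi\int_0^\infty(1-t^2\mathfrak m)\,dt&=\frac2\pi\int_0^\infty(1-\omega h+\tau h^2)(1-\tau h')\,d\omega\\&=\mathbb Ew+\frac\tau\pi\int_0^\infty h^2\,d\omega=\mathbb Ew+\frac\tau2\,\mathbb E\frac1{w+w'}.\end{aligned}$$
Here $w'$ is an independent copy of $w$. We used $h(0)=h(\infty)=0$ and $\int\omega hh'=-\frac12\int h^2$.

When convex functions converge to a differentiable limit, their gradients converge. Differentiating gives the formulas for $\mu,\nu,D$. Finally,
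$$d^{-1}\mathbb E\|G^\circ\|_F^2=d^{-1}\mathbb E\operatorname{tr}(C^\circ)^{-1}\to(1-\kappa)^{-1},$$
and by Lemma 13(i) this limit equals $D^2+\kappa V$. ∎

### B. Proof of (12)

The Marchenko–Pastur law has central moments $\kappa$, $\kappa^2$ and $2\kappa^2+\kappa^3$ of orders two, three and four. The next two are $O(\kappa^3)$. Taylor expansion gives
$$\mathbb E\frac1x=1+\frac{3\kappa}8+\frac{15\kappa^2}{64}+O(\kappa^3),\qquad \mathbb E\frac1{xx'(x+x')}=\frac12+\frac{5\kappa}8+O(\kappa^2).$$
It also gives $\mathbb Ex=1-\kappa/8+O(\kappa^2)$ and $\mathbb E(x+x')^{-1}=\frac12+O(\kappa)$. By (11),
$$V=\frac14+\frac{\rho^2}2+\kappa\Big(\frac{25}{64}+\frac{13\rho^2}{16}-\frac{\rho^4}{16}\Big)+O(\kappa^2). \tag{31}$$

In Example 1, $\alpha=6/5$ and $(v^0)^2=108/175$. Hence $\rho^2=3/7+O(\sqrt\kappa)$ by Lemma 2. Symmetry and uniqueness give $\vartheta=0$. The event $|y|>2$ has probability $O(e^{-c/\kappa})$, so we may compute with $g(y)=y^3$.

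The following equalities hold up to $O(\kappa^{3/2})$, in every $L^p$ where they involve random variables. By (8) and (11),
$$\chi=\frac{5\kappa}{12},\qquad\sigma^2=\frac{13\kappa}{28},\qquad y=s+\sigma z+\kappa\Big(\frac{29}{56}s-\frac5{12}s^3\Big).$$
Since $\mathbb Es^4=9/5$, $\mathbb Es^6=27/7$ and $\mathbb Es^8=9$, we get $\mathbb Ey^2=1$ and
$$\mathbb E[sy]=1-\frac{13\kappa}{56},\quad \mathbb E[sy^3]=\frac95-\frac{177\kappa}{280},\quad \mathbb Ey^4=\frac95+\frac{3\kappa}{35},\quad \mathbb Ey^6=\frac{27}7+\frac{99\kappa}{49}.$$
The second equation of (9) gives $\lambda=3-\chi\,\mathbb E(3-3s^2)^2=3-3\kappa$. The last two then give
$$u=\frac65-\frac{429\kappa}{140},\qquad u^2+v^2=\frac{72}{35}-\frac{279\kappa}{49},\qquad\rho^2=\frac37+\frac{655\kappa}{196}.$$
Substitution in (31) proves (12). ∎
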